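# One Cycle and the Oldest Commitment: A Short Proof of the OpenRing Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** OpenRing, a rule of Lin, Nguyen, Zhang and Kawahara, places a local guard between an arbitrary planner and a fleet of automated guided vehicles on one-way lanes. Its guarantee assumes that segments hold at least two vehicles with some slack, that vehicles obey an execution contract, and that disturbances stop them only outside crossings. The floor is then always safe, makes progress in bounded time after disturbances end, and empties if entries end as well. We give a short, self-contained proof under the same assumptions. An admissible move is read directly from one cycle of the next-segment map, so no refused move has to be analysed. For physical execution, only the oldest pending commitment has to be examined. The argument also recovers the least-intervention property of the guard and gives a slightly smaller time bound.

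## I. Introduction

Automated guided vehicles (AGVs) on one-way aisles can block each other permanently. It is enough that the segments round one block fill up and that the first vehicle of each wants the next. OpenRing [1] prevents this without trusting the planner. It refuses any move or route change that would close such a ring, and it abandons a planned order of passage after a fixed time.

The main result of [1], its Corollary 2, says that these measures give safety, progress and clearing for every planner, under the assumptions of Section III below. Most of its proof studies obstacles. It follows a refused move round the ring that the move would close, in order to find a substitute. It then sorts the waits of an arbitrary committed vehicle into three kinds and resolves them by a nested induction.

Progress, however, needs only one vehicle that can go, and we may choose which. This leaves three questions.

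- (Q1) What can create a ring?
- (Q2) Which move is certain to be admitted?
- (Q3) Which commitment is certain to be executed?

Each has a short answer, and the answers make up the proof.

- **One arrow (Q1).** Let every full segment point to the segment that its first vehicle wants. An event creates at most one arrow, and the guard tests that arrow.
- **One cycle (Q2).** Now let every nonempty segment point in this way. Either some pointer leads to an empty segment or an exit, or the pointers contain a cycle. With at least two places per segment, either case exhibits an admitted move in a safe state.
- **One commitment (Q3).** The oldest pending commitment finds no more vehicles in its target than were counted there when it was made. Once disturbances have ended, the execution contract gets it through the crossing in bounded time.

We prove Corollary 2 of [1] together with the invariance theorem, progress bounds and clearing count behind it. We also prove the least-intervention theorem of [1]. No result from the literature is used as a step.

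Section II discusses earlier proofs and Section III fixes the model. Sections IV and V state two lemmas each, and Section VI states the theorems. The Appendix contains all proofs.

## II. Related Work

*Deadlock avoidance with two places.* When routes are fixed and every buffer holds at least two items, a state can be emptied unless it already contains a deadlock. Błażewicz et al. [2] proved this for store-and-forward networks. Related results appear in resource allocation and scheduling [3]–[6], and Oriolo and Russo Russo [7] extend the theorem of [2] along the lines of its proof. The proof in [7], like the FIFO version in [1], tries a move and replaces it if it fails. Our Lemma 2 has the same classical content but selects a good move at once. Passing a vacancy round a cycle is itself an old device, familiar from bubble flow control [8].

*Execution of ordered plans.* Liveness under delays is often proved by looking at the least advanced or highest-priority robot [9]–[11]. Lemma 4 applies this idea to commitments.

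*The proof of Lin et al.* The model, the rule and the guarantees are due to [1]. So are the ordering of commitments by age and the queue positions, speed threshold and constant of Lemma 3. The count in Lemma 4 occurs there, in contrapositive form, as one of the three kinds of wait. Their arguments for body separation, clearing and the necessity of the guard are already brief, and we repeat them in substance. Table I lists what changes.

**Table I. The two proofs, step by step.**

| Step | In [1] | Here |
|---|---|---|
| No ring forms | a lemma, two auxiliary facts and six event cases | a new ring needs a new arrow |
| Some move is admitted | one lemma finds a move with room, another repairs it if refused | one cycle |
| A queue closes up | a speed profile, applied repeatedly inside the induction on commitments | one differential inequality, independent of commitments |
| Commitments are executed | three kinds of wait, then a nested induction | the oldest commitment only |

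## III. Problem Formulation

We restate the model of [1] and make explicit the conventions that its proofs use.

### A. Floor and ledger

The floor is a finite directed graph. Its nodes are crossings, and its edges are entry, internal and exit segments. A route is a walk from an entry to an exit in which no segment follows itself. Every route, original or proposed later, has at most $L$ segments ahead of its AGV.

The *ledger* lists, for each entry and internal segment, the AGVs counted in it in FIFO order, with their remaining routes. An internal segment has $B\ge2$ places and is *full* if it counts $B$ AGVs. Entries and exits are never full. The first AGV of a nonempty segment $s$ is its *head*, and $\mathrm{nx}(s)$ is the next segment on the head's route.

Three kinds of event change the ledger, one at a time.

- An *entry* puts a new AGV at the tail of an entry segment.
- A *commitment* makes a *move* $s\to u$, where $u=\mathrm{nx}(s)$ is not full. The head of $s$ goes to the tail of $u$, or leaves the ledger if $u$ is an exit. Thus exits count as commitments.
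- A *route change* replaces the route of an AGV beyond the segment that counts it.

Draw an *arrow* from each full segment $s$ to $\mathrm{nx}(s)$, whether or not $\mathrm{nx}(s)$ is full. A *ring* is a cycle of arrows; this is the full wait cycle of [1]. A ledger is *safe* if it has no ring.

### B. Vehicles and disturbances

An AGV has length $\ell$, speed $0\le v\le V$ and acceleration $|\dot v|\le a$. It executes a commitment by a *passage*, which runs from the stop line at the end of its segment until its body has left the crossing. Until then the commitment is *pending*. Each crossing starts its passages in the order of commitment. We say that a body is *on* a segment from its entry, or the end of its passage in, until the end of its passage out.

Let $r\le\bar d$ be the distance from the front of an AGV to its stop line, and $\gamma$ its gap to the body ahead. The execution contract has constants $\gamma_0,t_\gamma>0$, $0<\epsilon\le\bar d$ and $h_0\ge\Delta>0$.

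- **(C1)** A passage starts only if a length $\ell+\gamma_0+\epsilon$ is free at the entry of its target.
- **(C2)** At all times $\gamma\ge\gamma_0+t_\gamma v$.
- **(C3)** Passages at one crossing that share a segment start at least $h_0$ apart.
- **(C4)** Passages at one crossing with different movements do not overlap in time. Bodies at the stop lines are clear of the area swept in the crossing.
- **(C5)** Without disturbances, an AGV with $r>0$ has $\dot v=a$ whenever
$$v<\min\{V,\ \sqrt{2ar},\ (\gamma-\gamma_0)/t_\gamma\}.$$
The last term is dropped if no AGV is ahead on the segment. A committed AGV at its stop line starts as soon as it has its turn and (C1)–(C4) allow.

Exits always have room. An undisturbed passage that starts with the room of (C1) takes at most $\Delta$. Bodies can meet only on a common lane or at a common crossing. At most $\bar P$ AGVs are on entry and internal segments, apart from those in passage.

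*Mark* $k$ of a segment lies $(k-1)(\ell+\gamma_0+\epsilon)$ before the stop line, so mark 1 is the stop line itself. An AGV has *reached* a mark once its front is at or beyond it, even if it has since left the segment. The *length condition* requires that, on every internal segment, $B-1$ AGVs standing at marks $1,\dots,B-1$ leave the room of (C1).

A *disturbance* stops AGVs that have not passed their stop line, or delays the coordinator's view of the bodies. It does not alter the ledger. A run starts with nothing pending and with a safe ledger that agrees with the bodies, for example on an empty floor.

### C. Planner and rule

A planner proposes routes and crossing orders in any way, and it may fall silent. The guard has two tests.

- $\mathrm{Look}$ refuses $s\to u$ if $u$ is full. It also refuses if, after the move, the walk $u,\mathrm{nx}(u),\mathrm{nx}(\mathrm{nx}(u)),\dots$ returns to $u$ and visits only full segments. Otherwise it admits the move.
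- $\Psi$ refuses a route change if the AGV is the head of a full segment and the new ledger is unsafe. Otherwise it admits the change.

OpenRing works in steps at most $\delta$ apart, where $\delta=0$ means that it decides at once. A step first applies the admitted route changes, up to a total of $K$ per AGV. The crossings then select among heads that have no pending commitment and whose moves are admitted. A crossing may wait for the planned AGV until $T_f$ has passed since its last commitment. After that, once free, it serves first-come. Both $K$ and $T_f$ are finite.

We use only three properties of this rule.

- **(R1)** Every commitment is admitted by $\mathrm{Look}$, and its AGV has no other pending commitment.
- **(R2)** Every route change is admitted by $\Psi$, and each AGV has at most $K$ of them.
- **(R3)** Suppose disturbances have ended, nothing is pending, and no commitment has been made for a time $T_f$. If some move is admitted after the route changes of a step, that step makes a commitment.

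## IV. The Local Guard

The first two lemmas concern the ledger alone.

**Lemma 1 (One arrow).** *Let the ledger be safe. An entry keeps it safe. A move into a segment that is not full keeps it safe if and only if $\mathrm{Look}$ admits the move. A route change keeps it safe if and only if $\Psi$ admits the change.*

Both tests therefore ask the same thing: whether the next ledger is safe.

**Lemma 2 (One cycle).** *If $B\ge2$, every nonempty safe ledger has a move that $\mathrm{Look}$ admits.*

The reason is that a move along a cycle keeps a vacancy on that cycle. Since the lemma concerns a single ledger, earlier route changes play no part in it.

## V. Execution

The next two lemmas concern the bodies. They assume the contract of Section III-B and that disturbances have ended by time $t_0$. Put

$$T_{\rm seg}=\frac{\bar d}{V}+\frac Va+t_\gamma\ln\frac{\bar d}{\epsilon},\qquad \Theta=\Delta+\max\{h_0,\ (B-1)T_{\rm seg}\}.\tag{1}$$

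**Lemma 3 (Closing up).** *The $k$-th body from the front of a segment at time $t_0$ has reached mark $k$ by $t_0+kT_{\rm seg}$.*

A queue thus closes up whether or not its first vehicle may leave.

**Lemma 4 (Oldest commitment).** *Let $B\ge2$, and let (R1) and the length condition hold. The oldest commitment pending at $t_0$ is executed by $t_0+\Theta$.*

The ledger may run far ahead of the bodies, but everything it assumed in granting this commitment has already happened.

## VI. The Guarantee

Let $R_i$ be the number of segments ahead of AGV $i$, and $\kappa_i$ the number of its route changes so far.

**Theorem 1 (Safety, progress and clearing).** *In the model of Section III, let $B\ge2$, let (C1)–(C5) and the length condition hold, and let disturbances stop AGVs only before their passages start. For every planner, including one that is lost at any time, every rule with (R1)–(R3), and so OpenRing, has the following properties.*

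1. *Safety. Every event takes a safe ledger to a safe ledger. Bodies stay disjoint, and no AGV is held in a crossing.*
2. *Progress. If disturbances have ended by $t_0$, all commitments pending at $t_0$ are executed by $t_0+D_0$, where*
$$D_0=\Delta+\bar P\,\Theta.\tag{2}$$
*For this or any other bound $D_0$ with that property, if the ledger is nonempty at $t_0$, a new commitment follows within*
$$\bar T=\max\{T_f,D_0\}+\delta.\tag{3}$$
3. *Clearing. If entries have also ended by $t_0$, the floor empties in finite time, after at most*
$$\Phi=\sum_i\bigl(R_i+L(K-\kappa_i)\bigr)\le NL(K+1)$$
*commitments and route changes. The sum is taken at $t_0$ over the $N$ AGVs then in the ledger.*

These bounds imply those of [1]. For $\delta\le\min\{T_f,D_0\}$, (3) is at most $T_f+D_0$, the bound of its Theorem 3. The value (2) is below $(\bar P+1)(\Delta+h_0+BT_{\rm seg})$, the bound of its Proposition 3.

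Call a ledger *clearable* if moves alone can empty it.

**Theorem 2 (Least intervention).** *Let $B\ge2$.*

1. *A ledger is clearable if and only if it is safe.*
2. *Suppose a rule changes routes only through proposals, so that routes are frozen while the planner is silent. If it clears the floor for every planner once entries and disturbances end, it never reaches an unsafe ledger.*
3. *In a safe ledger, the guard refuses a route change, or a move into a segment that is not full, exactly when the result is not clearable.*

## VII. Discussion

*Two places.* For $B=2$, Lemma 4 uses Lemma 3 only with $k=1$, where the gap term is absent. The logarithm can then be deleted from (1), and $D_0$ depends on neither $\epsilon$ nor $t_\gamma$.

*Late commitment.* An implementation may commit a head only when it is near its stop line. Progress then holds with $D_0+T_{\rm seg}$ in place of (2), which is still below the bound of [1]. Indeed, if nothing is committed after $t_0$, Lemma 3 brings all heads present at $t_0$ to their stop lines by $t_0+D_0+T_{\rm seg}$. Later entrants do not affect $\mathrm{Look}$, so Lemma 2 can be applied to the ledger without them.

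*Scope.* As in [1], progress is a property of the floor and does not bound the wait of each AGV. The results of [1] on clean plans and throughput are separate from the guarantee and are not treated here.

## VIII. Conclusion

Under the assumptions of Theorem 1, an undisturbed floor that is not empty always has a next step. If commitments are pending, the oldest is executed. If none is pending, the next-segment map supplies an admitted move, and some move is committed once the planned orders have expired. Neither fact depends on the planner.

## Appendix: Proofs

### A. Local guard

*Proof of Lemma 1.* A new ring needs a new arrow. An entry creates none. A move $s\to u$ changes only $s$ and $u$ and leaves $s$ not full, so it can create only the arrow out of $u$. $\mathrm{Look}$ refuses exactly when that arrow exists and lies on a cycle. A route change alters an arrow only if its AGV heads a full segment, and then $\Psi$ is the safety test itself. ∎

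*Proof of Lemma 2.* If some head wants an exit or an empty segment, its move fills nothing, since $B\ge2$, and is admitted. Otherwise $\mathrm{nx}$ maps the finite set of nonempty segments into itself, so it has a cycle. By safety, some segment $u$ of the cycle is not full. Let $s$ precede $u$ on the cycle, and make the move $s\to u$. Only the head of $s$ changes. The walk from $u$ therefore follows the cycle and meets $s$, which is now not full, before it can return to $u$. So the move is admitted. ∎

### B. Execution

*Proof of Lemma 3.* By induction on $k$, the body ahead, if any, has reached mark $k-1$ by $t_0+(k-1)T_{\rm seg}$. Restart the clock at that instant. Let $y(t)$ be the distance left to mark $k$, and suppose $y>0$ on $[0,\tau]$. We show that $\tau<T_{\rm seg}$.

We have $y\le r\le\bar d$. For $k\ge2$ we also have $y+\epsilon\le\bar d$, and $\gamma-\gamma_0\ge y+\epsilon$ as long as a body is ahead. Hence (C5) gives $\dot v=a$ whenever $v<w(y)$, where

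$$w(y)=\min\{V,\ \sqrt{2ay},\ (y+\epsilon)/t_\gamma\},$$

without the last term if $k=1$.

The threshold $w(y(t))$ never rises, so $v$ cannot fall below it. An AGV that is below it at time $t$ has therefore accelerated since time 0. Since $w\le V$,

$$-\dot y=v\ \ge\ \min\{at,\ w(y)\}\ \ge\ w(y)\min\{at/V,\ 1\}.$$

Divide by $w(y)$ and integrate over $[0,\tau]$:

$$\tau-\frac V{2a}\ \le\ \int_{y(\tau)}^{y(0)}\frac{dx}{w(x)}\ <\ \int_0^{y(0)}\frac{dx}{w(x)}\ \le\ \frac{\bar d}V+\frac V{2a}+t_\gamma\ln\frac{\bar d}\epsilon .$$

The last step integrates, term by term, the bound

$$\frac1{w(x)}\le\frac1V+\Bigl(\frac1{\sqrt{2ax}}-\frac1V\Bigr)^{+}+\frac{t_\gamma}{x+\epsilon},$$

again without the last term if $k=1$. Thus $\tau<T_{\rm seg}$. ∎

*Proof of Lemma 4.* Let the commitment $e$ move AGV $i$ from $s$ to $u$ through crossing $c$. We may assume that its passage has not started at $t_0$. All older commitments have been executed. So $i$ is the first body on $s$, the crossing is empty, and the next passage at $c$ is that of $i$.

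If $u$ is internal, every body on $u$ was counted in $u$ just before $e$ was made. Indeed, it was there from the start or came through $c$ by an older commitment, and an older commitment out of $u$ would already have removed it. As $u$ was not full then, at most $B-1$ bodies are on $u$.

By Lemma 3, at time $t_0+(B-1)T_{\rm seg}$ these bodies have all reached mark $B-1$, and $i$ has reached its stop line. The length condition then gives the room of (C1), which an exit has anyway. The separation (C3) holds from $t_0+h_0$ on, and with the way clear, (C2) and (C4) impose no wait. By (C5), $i$ starts by $t_0+\max\{h_0,(B-1)T_{\rm seg}\}$, and it finishes at most $\Delta$ later. ∎

### C. The guarantee

*Proof of Theorem 1.*

1) The ledger stays safe by Lemma 1, (R1) and (R2). The rest is read from the contract. A passage starts with room and cannot be disturbed, so it ends within $\Delta$. Passages at one crossing do not overlap, by (C4) for different movements and by (C3) with $h_0\ge\Delta$ for equal ones. A passing body clears those in its target by (C1) and those at the stop lines by (C4). Bodies on one lane are separated by (C2).

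2) Passages under way at $t_0$ end by $t_0+\Delta$. By (R1), at most $\bar P$ other commitments are pending at $t_0$. They are older than any made later, so by Lemma 4 each further period $\Theta$ executes at least one of those that remain. This gives (2).

Suppose the ledger is nonempty at $t_0$ and nothing is committed in $(t_0,t_0+\bar T]$. Some step falls in the last $\delta$ of this interval. At that step nothing is pending, and nothing has been committed for a time $T_f$. After its route changes the ledger is still safe and nonempty, so Lemma 2 gives an admitted move. By (R3) the step makes a commitment, a contradiction.

3) From $t_0$ on, AGV $i$ is given at most $R_i+L(K-\kappa_i)$ route segments in all. Each of its commitments uses one, and each of its route changes discards at least one. So at most $\Phi$ such events occur. By part 2, commitments continue until the ledger is empty, and the last passages end at most $D_0$ later. ∎

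*Proof of Theorem 2.*

1) With routes frozen, no head on a ring can be the first of that ring to move, so the ring is permanent. From a safe ledger, Lemmas 1 and 2 supply safe moves as long as an AGV remains. Routes are finite, so the ledger empties.

2) If the rule reaches an unsafe ledger, let the planner fall silent and let entries and disturbances end at that instant. By part 1, the floor never clears.

3) This is Lemma 1 combined with part 1. ∎
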